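# The Heavy Ball Rate Plus a Diameter Term: Sharp Limits for Totally Asynchronous, Diagonally Dominant Optimization on Sparse Networks of Large Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast any totally asynchronous, block-based algorithm can minimize a convex function with diagonally dominant Hessian over a box. Each of $N$ agents owns one variable and evaluates its partial derivative at most $q$ times per computation. Arithmetic and message length are unrestricted. Let $\kappa\ge9$ be the condition number, $D$ the network diameter, and $\beta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ the exponent of the heavy ball method on quadratics. We prove that no algorithm, even a randomized one, has a worst-case exponent per operation cycle above $\beta+\ln(72qD)/D$. On bounded-degree networks, this limit is attained up to a constant factor once $qD$ exceeds a power of $\ln(\kappa N)$. If $q$ exceeds a power of $\kappa N$, the optimal exponent on these networks is $\beta+\Theta(\ln(qD)/D)$. On networks with bounded doubling constant, such as grids, $q=1$ suffices for the exponent $(1-o(1))\beta$ as $\kappa\to\infty$, provided $\ln N$ is at most a small power of $\kappa$. There, Polyak's rate is asymptotically attainable for nonquadratic, constrained problems.**

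## I. Introduction

A totally asynchronous algorithm must converge with no bound on the delays in its agents' computations and communications [1, Chapter 6]. Its progress is measured in operation cycles, during each of which every agent computes and is heard by its neighbors. Since a cycle may take very long, it matters how much one cycle can accomplish.

Hustig-Schultz, Hendrickson, Hale, and Sanfelice [2] brought momentum to this setting. They proved exponential convergence of a projected heavy ball algorithm, with two gradient evaluations per computation, for convex functions with diagonally dominant Hessians. Nesterov and generalized momentum versions followed [3], [4]. All of these guarantees have the form $e^{-\rho\,\mathrm{ops}(k)}$ with a worst-case exponent $\rho=O(1/\kappa)$, as for gradient descent.

On unconstrained quadratics, Polyak's synchronous method [5] has the much larger exponent $\beta\approx2/\sqrt\kappa$. Beyond quadratics, it does not accelerate [6], even in one variable [7]. Indeed, no black-box method has a dimension-independent exponent above about $\beta/2$ on general smooth, strongly convex functions [8], a value attained in [9]. It is therefore unclear which rate one should hope for in the setting of [2].

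We answer this question for the class of all algorithms. Let $\rho^*$ be the best exponent that can be guaranteed per cycle. For $\kappa\ge9$, we prove the following.

1. On every connected network, $\rho^*\le\beta+\ln(72qD)/D$ (Theorem 4.7).
2. For bounded degree and $qD$ above a power of $\ln(\kappa N)$, this bound is tight up to a constant factor (Corollary 4.8). When its second term dominates, the optimal order does not depend on $\kappa$.
3. For bounded doubling constant and $\ln N$ below a small power of $\kappa$, we have $\rho^*\ge(1-o(1))\beta$ as $\kappa\to\infty$, already with $q=1$ (Theorem 4.5). This is twice the black-box exponent. It is asymptotically exact when $\ln(qD)/D=o(\beta)$.
4. For bounded degree and $q$ above a power of $\kappa N$, we have $\rho^*=\beta+\Theta(\ln(qD)/D)$ (Theorem 4.6 and Corollary 4.8).

These results concern evaluations and cycles. Our algorithms use long messages, finite but possibly exponential searches, and a synchronizer [10] under which agents may wait. They establish what is possible and are not proposed for implementation.

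Lower bounds for consensus problems [11], [12] also place data at distant agents, but they restrict iterates to linear spans and use high-dimensional local variables. Ours makes no span assumption and uses scalar blocks. It combines nested perturbations, as in [13], with the alternation of pointer chasing [14].

Among upper bounds, Dong et al. [15] minimize sums of convex terms in few variables with a nearly linear total number of oracle calls. Their calls are sequential and require an oracle for each convex term, whereas we assume no such splitting. Our local models are in the spirit of the scaling and refinement methods of [16], [17], [18], which also start from given convex or submodular terms. Min-sum methods [19], [20] pass functions between agents. Overlapping local solves are analyzed for quadratics in [21].

Section II collects notation and two known facts, and Section III states the problem. Section IV gives the algorithms, their rates, and the matching limit. Section V specializes the results to grids.

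## II. Preliminaries

### A. Notation

We write $|v|$ for the Euclidean norm, $|v|_C$ for the Euclidean norm of the entries indexed by $C$, and $\|v\|_\infty$ for the max norm. The Euclidean projection onto $X$ is $\Pi_X$.

The network $\Gamma=(\mathcal V,\mathcal E)$ is a connected, undirected graph with $N\ge2$ agents and diameter $D$. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. Let $\omega$ be the size of a largest clique, and let $\chi$ be the largest number of cliques containing one agent. If the maximum degree is $\Delta$, then $\omega\le\Delta+1$ and $\chi\le2^\Delta$. Without triangles, $\omega=2$ and $\chi=\Delta+1$.

The network has *doubling constant* $\nu$ if, for every real $r>0$, each ball of radius $2r$ is covered by $\nu$ balls of radius $r$. Taking $r=1/2$ gives $\Delta+1\le\nu$.

### B. Two Known Facts

*Lemma 2.1 (Accelerated projected gradient [22]):* Let $f$ be convex with $\ell$-Lipschitz gradient on a compact, convex set $X$, and let $x^*$ minimize $f$ on $X$. From $x^0=z^0\in X$, with $\theta_n=2/(n+2)$, iterate

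$$
\begin{aligned}
y^n&=(1-\theta_n)x^n+\theta_nz^n,\\
z^{n+1}&=\Pi_X\big[z^n-\nabla f(y^n)/(\theta_n\ell)\big],\\
x^{n+1}&=(1-\theta_n)x^n+\theta_nz^{n+1}.
\end{aligned}\tag{1}
$$

Then all iterates lie in $X$, and $f(x^n)-f(x^*)\le2\ell|x^0-x^*|^2/(n+1)^2$ for $n\ge1$.

*Lemma 2.2 (Decay of inverses, cf. [23]):* Let $A$ be symmetric with spectrum in $[\mu,\kappa\mu]$, $\mu>0$, and let $A_{ij}=0$ for distinct nonadjacent $i,j$. Then $|(A^{-1})_{ij}|\le(2/\mu)e^{-\beta\,\mathrm{dist}(i,j)}$.

*Proof:* Let $d=\mathrm{dist}(i,j)$. A scaled Chebyshev polynomial $p$ of degree $d$ has $p(0)=1$ and $|p|\le2e^{-\beta d}$ on the spectrum. The matrix $A^{-1}-p(A)A^{-1}$ is a polynomial in $A$ of degree less than $d$, so its $(i,j)$ entry vanishes. ∎

## III. Problem Statement

The agents minimize $f$ over $X$ under the hypotheses of [2], with the curvature bound made explicit.

*Assumption 3.1:* The set $X=X_1\times\dots\times X_N$ is a product of nondegenerate compact intervals.

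*Assumption 3.2:* The function $f$ is convex and twice continuously differentiable. On $X$, its Hessian $H$ satisfies $H_{ij}=0$ for distinct nonadjacent $i,j$, and

$$\mu+\sum_{j\ne i}|H_{ij}|\le H_{ii}\le L\qquad\text{for all }i\in\mathcal V,$$

where $\mu>0$ and $L\ge5\mu$.

Set $\kappa:=(2L-\mu)/\mu\ge9$. The absolute row sums of $H$ are at most $\kappa\mu$, and its spectrum lies in $[\mu,\kappa\mu]$. Hence $f$ has a unique minimizer $x^*$ on $X$. The heavy ball exponent satisfies

$$\beta:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\min\Big\{\ln2,\frac3{\sqrt\kappa}\Big\},\qquad\cosh\beta=\frac{L}{L-\mu}.\tag{2}$$

The agents know $\Gamma$, $X$, $\mu$, and $L$. At a *computation event*, agent $i$ evaluates $\nabla_if$ at up to $q$ points of $X$, chosen adaptively and possibly at random. It performs any calculation on its data, updates its estimate $x_i$ of $x_i^*$, and sends a message to its neighbors. The double-update algorithm of [2] is an example with $q=2$.

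The schedule of computations and deliveries is arbitrary. An *operation cycle* ends once every agent has computed since the end of the preceding cycle and has had a resulting message received by each neighbor. As in [2], $\mathrm{ops}(k)$ counts the cycles completed by time $k$.

*Problem 1:* Determine the supremum $\rho^*$ of all $\rho$ for which some algorithm and some constant $c$ satisfy

$$\mathbb E\max_{i\in\mathcal V}|x_i(k)-x_i^*|\le c\,e^{-\rho\,\mathrm{ops}(k)}\tag{3}$$

for every $f$ obeying Assumption 3.2, every schedule, and every $k$. △

The constant $c$ may depend on everything the agents know in advance, but not on $f$ or the schedule.

## IV. Optimal Rates under Total Asynchrony

### A. Modeling

We describe algorithms in *rounds*. In round $n$, an agent reads its neighbors' messages from earlier rounds, makes at most $q$ evaluations, and produces an estimate and a message.

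*Lemma 4.1 (Rounds and cycles):* If a deterministic algorithm has error at most $ce^{-\rho n}$ at each agent after each round $n$, where $\rho\ge0$, then it has an implementation satisfying (3).

*Proof:* We use the synchronizer of [10]. At a computation event, an agent executes its next round if it holds its neighbors' messages from all earlier rounds. In either case it transmits all messages it has produced so far. By induction, after $n$ cycles each agent has executed at least $n$ rounds, and its neighbors hold the first $n$ of its messages. ∎

*Lemma 4.2 (Product sets):* Fix $\xi_i\in X_i$ and, for each $j\in\mathcal N_i$, a nonempty set $S_j\subset X_j$ with at most $m$ elements. The values of $\nabla_if$ on $\{\xi_i\}\times\prod_jS_j$ can be found with $\chi m^{\omega-1}$ evaluations.

*Proof:* Fix a reference point $o$ in the product. For nonadjacent $j,l\in\mathcal N_i$, the mixed second difference of $f$ in the variables $j,l$ vanishes identically, and so does that of $\nabla_if$. The value at a point that differs from $o$ in both $j$ and $l$ is thus a signed sum of three values at points that differ from $o$ in fewer entries. By induction, it suffices to evaluate the points that differ from $o$ only on a set $K$ for which $K\cup\{i\}$ is a clique. ∎

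Next we define the data that each agent collects. Suppose that $x\in X$ and a commonly known $R>0$ satisfy

$$f(x)-f(x^*)\le\mu R^2/2,\tag{4}$$

so that $|x-x^*|\le R$. For $\delta\in(0,1/10]$, let

$$\eta:=\frac{\delta R}{\kappa N^2},\qquad S:=\{\eta(1+\delta)^l:0\le l\le J\},$$

where $J$ is the least integer with $\eta(1+\delta)^J\ge R$. Put $g_i(p):=\nabla_if(\Pi_X[x+p])-\nabla_if(x)$. The *table* of agent $i$ consists of $\nabla_if(x)$ and all values $g_i(p)$ such that, for some $\tau\in S$,

$$p_i=\pm\tau,\qquad p_j\in\{\pm(\tau-u):u\in S\cup\{0\}\}\quad(j\in\mathcal N_i).$$

Let $\Lambda:=\ln(\kappa N^2)$. Since $\ln(R/\eta)\le\Lambda/\delta$, the set $S$ has at most $2\Lambda/\delta^2+2$ elements. By Lemma 4.2, the number of evaluations needed for a table is at most

$$\chi\,(5\Lambda/\delta^2)^\omega.\tag{5}$$

Write $F(y):=f(x+y)-f(x)$. For a region $C\subset\mathcal V$, let $Y_C$ be the set of vectors $y$ supported on $C$ with $x+y\in X$. Let $y^C$ minimize $F$ on $Y_C$, and let $G_C:=-F(y^C)$. Strong convexity and (4) give

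$$|y^C|^2\le2G_C/\mu\le R^2.\tag{6}$$

The next lemma is the main tool. The tables recover all but a fraction $O(\delta)$ of the available decrease, up to a small additive error, although their size depends on $\kappa$ only through $\Lambda$.

*Lemma 4.3 (Refinement from tables):* Under (4), the tables of the agents in $C$, together with $(x_j)_{j\in C}$, determine a vector $\hat y^C\in Y_C$ with

$$F(\hat y^C)-F(y^C)\le6\delta G_C+2\delta\mu R^2\,\frac{\#C}{N}.\tag{7}$$

*Proof:* Integrating row $i$ of $H$ along a segment gives a comparison principle. If $x+u,\,x+v\in X$ and $s\in\{-1,1\}$, then

$$s(v_i-u_i)\ge\max_{j\in\mathcal N_i}|v_j-u_j|\quad\Longrightarrow\quad s\,g_i(v)\ge s\,g_i(u).\tag{8}$$

Let $\alpha:=1+6\delta$, and consider any $y$ with $\alpha y\in Y_C$ and $\|\alpha y\|_\infty\le R$. Let $s_j$ be the sign of $y_j$, with $s_j=1$ if $y_j=0$. Define the clipped vector $w(t)$ by $w_j(t):=s_j\min\{|y_j|,t\}$. Integrating $\nabla f$ along $w(t)$ and along $\alpha w(t)$ gives, for $a\in\{1,\alpha\}$,

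$$\frac{F(ay)}a=\langle\nabla f(x),y\rangle+\sum_{i\in C}\int_0^{|y_i|}s_i\,g_i\big(a\,w(t)\big)\,dt.\tag{9}$$

This is a signed analogue of the formula for the Lovász extension [24]. By (8) and the bound on row sums, each integrand lies in $[0,\kappa\mu R]$.

Fix $i\in C$, and put $u_j:=\max\{t-|y_j|,0\}$, so that $w_j=s_j(t-u_j)$. Call $t\in(0,|y_i|]$ *regular* if $t\ge\eta$ and no $u_j$ with $j\in\mathcal N_i$ lies in $(0,\eta)$. The other values of $t$ have total length at most $N\eta$.

For regular $t$, round $(1+\delta)t$ up to $\tau\in S$, and round each $u_j$ up to $\hat u_j\in S\cup\{0\}$. Let $p=p^i(t)$ be the table point with $p_i=s_i\tau$ and $p_j=s_j(\tau-\hat u_j)$. We have $(1+\delta)t\le\tau\le(1+3\delta)t$ and $u_j\le\hat u_j\le(1+\delta)u_j$. Since $u_j\le t$,

$$0\le\hat u_j-u_j\le\tau-t,\qquad0\le\alpha u_j-\hat u_j\le6\delta t\le2(\alpha t-\tau).$$

It follows that

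$$|p_j-w_j|\le\tau-t,\qquad|\alpha w_j-p_j|\le\alpha t-\tau.$$

Both $w$ and $\alpha w$ lie in the box $X-x$. Projecting $p$ onto this box therefore preserves both inequalities and leaves $p_i$ unchanged. Two applications of (8) give

$$s_i\,g_i(w)\le s_i\,g_i(p)\le s_i\,g_i(\alpha w).$$

Hence the function

$$M(y):=\langle\nabla f(x),y\rangle+\sum_{i\in C}\int_{t\text{ regular}}s_i\,g_i\big(p^i(t)\big)\,dt$$

satisfies

$$F(y)-\sigma\le M(y)\le F(\alpha y)/\alpha,\qquad\sigma:=\#C\cdot N\eta\,\kappa\mu R=\delta\mu R^2\,\frac{\#C}{N}.$$

The function $M$ is determined by the tables and has finitely many affine pieces. Choose $\hat y^C$ with $M(\hat y^C)\le\inf M+\sigma$. By (6), $y^C/\alpha$ is in the domain of $M$, so

$$F(\hat y^C)\le M(y^C/\alpha)+2\sigma\le F(y^C)/\alpha+2\sigma.$$

Since $1-1/\alpha\le6\delta$, this proves (7). ∎

**Algorithm 1** Refinement from Tables (one phase)

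Each agent $i$ has a fixed region $C(i)\ni i$. The phase starts from $x$ and $R$ satisfying (4).

1. Each agent fills its table.
2. Tables and entries of $x$ are relayed until each agent $i$ holds those of $C(i)$.
3. Agent $i$ computes $\hat y^{C(i)}$ by a deterministic rule common to all agents, and sets $\tilde x_i:=x_i+\hat y_i^{C(i)}$.
4. The next phase starts from $\tilde x$, or from the result of a prescribed number of steps of (1) started at $\tilde x$.

Agent $i$ reports its entry of the latest starting point. One step of (1) provides an initial pair $(x,R)$ with $R$ independent of $f$. Because $X$ is a box, each step of (1) takes one round.

### B. Convergence Rate of Algorithm 1

Let $P:=\chi(500\Lambda)^\omega$. For bounded degree, $P$ is at most a fixed power of $\ln(\kappa N)$ times a constant.

*Theorem 4.4 (Any network):* Under Assumptions 3.1 and 3.2, for every integer $T\ge D$,

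$$\rho^*\ge\max\Big\{\frac\beta{17},\ \frac{\ln(qT/P)}{8\omega T}\Big\}.$$

*Proof:* By Lemma 2.1 and strong convexity, $\lfloor2e\sqrt\kappa\rfloor$ steps of (1) divide the distance to $x^*$ by $e$. Restarting gives the exponent $1/(2e\sqrt\kappa)\ge\beta/17$.

For the second bound, assume $qT>P$. Run Algorithm 1 with $C(i)=\mathcal V$ and no steps of (1). Choose $\delta<1/10$ so that (5) equals $qT$. A phase takes $T+D\le2T$ rounds, after which every agent knows $\tilde x$. By (7), $f(\tilde x)-f(x^*)\le5\delta\mu R^2$. Thus (4) holds at $\tilde x$ with $R$ multiplied by

$$\sqrt{10\delta}=(qT/P)^{-1/(4\omega)}.$$

Lemma 4.1 completes the proof. ∎

With overlapping regions, the same algorithm recovers the full heavy ball exponent. A phase then reduces the error by only a small power of $\kappa$, so the analysis cannot afford to lose any fixed power of $\kappa$ or $N$.

*Theorem 4.5 (The heavy ball rate with one evaluation):* For each $\nu$ and $\varepsilon\in(0,1/3)$, there is $\kappa_0$ with the following property. If Assumptions 3.1 and 3.2 hold, $\Gamma$ has doubling constant $\nu$, $\kappa\ge\kappa_0$, and $\ln N\le\kappa^{1/(4\nu)}$, then $\rho^*\ge(1-3\varepsilon)\beta$ for every $q\ge1$.

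*Proof:* Set

$$b:=(1-\varepsilon)\beta,\quad\delta:=\kappa^{-1/(16\nu)},\quad T:=\Big\lceil\frac{\ln(1/\delta)}{2b}\Big\rceil,\quad r:=\lceil\varepsilon T\rceil.$$

For large $\kappa$, we have $\delta\le1/10$ and $\Lambda\le3\kappa^{1/(4\nu)}$, and (5) is at most $30^\nu\kappa^{3/8}\le\sqrt\kappa$.

*Step 1: Regions.* Choose a maximal set of centers at pairwise distances greater than $r$. Assign each agent to a center within distance $r$. Its region is the ball of radius $r+T$ about that center.

A ball of radius $r/2$ contains at most one center. By doubling, at most $K$ centers lie within distance $2(r+T)+1$ of any center, where $K$ depends only on $\nu$ and $\varepsilon$. Greedy coloring therefore splits the regions into $K$ classes, within each of which the regions are disjoint and joined by no edge. Within a class, $F(\sum_Cy^C)=\sum_CF(y^C)$. Summing over all regions and using (4) gives

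$$\sum_CG_C\le\frac{K\mu R^2}2,\qquad\sum_C\#C\le KN,\qquad\sum_C|x-x^*|_C^2\le KR^2.$$

Put $v^C:=x+y^C-x^*$. By (6), (7), and strong convexity,

$$\sum_C|\hat y^C-y^C|^2\le10\delta KR^2,\qquad\sum_C|v^C|_C^2\le4KR^2.\tag{10}$$

*Step 2: Decay inside a region.* We use exponential weights, following [25]. Fix a region $C$, write $v=v^C$, and let $B$ be the ball of radius $r$ with the same center. Let $A$ be the average of $H$ on the segment from $x^*$ to $x^*+v$. The optimality conditions at its two endpoints give $v_j(Av)_j\le0$ for $j\in C$.

Define

$$\psi_j:=e^{-b\min\{\mathrm{dist}(j,B),\,T\}},\qquad\phi_j:=\psi_j-e^{-bT}.$$

The weight $\phi$ vanishes outside $C$. With products taken entrywise, symmetry of $A$ yields

$$0\ge\sum_j\phi_j^2v_j(Av)_j=(\phi v)^\top A(\phi v)+\frac12\sum_{j,l}A_{jl}v_jv_l(\psi_j-\psi_l)^2.$$

If $j,l$ are adjacent and $\psi_j\ne\psi_l$, then both lie in $C$ and $(\psi_j-\psi_l)^2=2(\cosh b-1)\psi_j\psi_l$. The off-diagonal absolute row sums of $A$ are at most $L-\mu$. Therefore

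$$\mu|\phi v|^2\le(\cosh b-1)(L-\mu)\,|\psi v|_C^2\le(1-\varepsilon)^2\mu\,|\psi v|_C^2.$$

The last step uses (2) and the fact that $(\cosh b-1)/b^2$ increases with $b$. Since $|\psi v|_C\le|\phi v|+e^{-bT}|v|_C$, we obtain

$$|v|_B\le|\psi v|_C\le\varepsilon^{-1}e^{-bT}|v|_C\le\varepsilon^{-1}\sqrt\delta\,|v|_C.\tag{11}$$

*Step 3: The rate.* Each agent lies in the inner ball $B$ of its region. By (10) and (11),

$$|\tilde x-x^*|\le R^+:=(4+2/\varepsilon)\sqrt{K\delta}\,R.$$

By Lemma 2.1, a further $\lceil2\sqrt\kappa\rceil$ steps of (1) restore (4) with $R^+$ in place of $R$.

Relaying takes $T+2r$ rounds, so the phase takes $(1+2\varepsilon)T+O(\sqrt\kappa)$ rounds. It reduces $\ln R$ by $bT-O(1)$, with constants depending only on $\nu$ and $\varepsilon$. As $\kappa\to\infty$, we have $\beta T\to\infty$ and $\beta\sqrt\kappa\le3$. The exponent divided by $\beta$ thus tends to $(1-\varepsilon)/(1+2\varepsilon)>1-3\varepsilon$. Apply Lemma 4.1. ∎

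### C. Convergence Rate with Many Evaluations

When an agent can fill a fine uniform table in a single round, the two sources of speed add. Let $Q:=\chi(32\kappa N)^\omega$.

*Theorem 4.6:* Under Assumptions 3.1 and 3.2, if $q\ge Q$, then

$$\rho^*\ge\rho:=\beta+\frac{\ln(q/Q)}{\omega(D+1)}.$$

*Proof:* Let $R$ be the longest side of $X$, and put $R_n:=Re^{-\rho(n-D-1)}$. Let $m:=\lfloor(q/\chi)^{1/\omega}\rfloor-1$, which satisfies

$$m\ge16\kappa N\,e^{(\rho-\beta)(D+1)}.$$

In round $n$, agent $i$ finds a box $B^i(n)\subset\prod_{j\in\bar{\mathcal N}_i}X_j$ that has sides at most $R_n$ and contains the corresponding part of $x^*$. It takes its estimate from this box. It also tabulates $\nabla_if$ on a uniform grid of $m+1$ points per side, which Lemma 4.2 permits. All boxes and tables are relayed.

We construct the boxes by induction. For $n\le D+1$, the whole product serves. For $n>D+1$, put $d_j:=\mathrm{dist}(i,j)$ and $n_j:=n-1-d_j\ge1$. Agent $i$ holds the table of each agent $j$ from round $n_j$. The value $\hat g_j$ at the nearest grid point approximates $\nabla_jf$ on $B^j(n_j)$ within

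$$\epsilon_j:=\kappa\mu R_{n_j}/(2m).$$

Agent $i$ searches for $z\in X$ and $h\in\mathbb R^N$ such that, for every $j$,

$$z_{\bar{\mathcal N}_j}\in B^j(n_j),\qquad|h_j-\hat g_j(z)|\le\epsilon_j,\qquad h_j(\xi-z_j)\ge0\ \ \forall\xi\in X_j.$$

A solution exists, namely $z=x^*$ and $h=\nabla f(x^*)$.

For any solution, let $v:=z-x^*$, and let $A$ be the average of $H$ between $x^*$ and $z$. Then $v_j(Av)_j\le2\epsilon_j|v_j|$. Form $\hat A$ from $A$ by replacing each off-diagonal entry by minus its absolute value. It follows that $\sum_l\hat A_{jl}|v_l|\le2\epsilon_j$ for every $j$.

The matrix $\hat A$ is a strictly diagonally dominant M-matrix, so its inverse is entrywise nonnegative. Lemma 2.2 applies to it. For $l\in\bar{\mathcal N}_i$, using $e^{2\beta}\le4$,

$$|v_l|\le\frac{2\kappa}m\sum_je^{-\beta(d_j-1)}e^{\rho(d_j+1)}R_n\le\frac{8\kappa N}m\,e^{(\rho-\beta)(D+1)}R_n\le\frac{R_n}2.$$

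So we may take for $B^i(n)$ the feasible part of the cube of side $R_n$ centered at $z_{\bar{\mathcal N}_i}$. Apply Lemma 4.1. ∎

### D. A Limit for All Algorithms

*Theorem 4.7:* Under Assumptions 3.1 and 3.2, for every connected network and every $q\ge1$,

$$\rho^*\le\beta+\frac{\ln(72qD)}D.$$

The proof hides nested perturbations alternately at the two ends of a longest geodesic. The location of each one depends on the size of its predecessor, which is stored at the opposite end.

*Proof:* Rescale $f$ so that $\mu=\kappa^{-1/2}\le1/3$. With $w:=(L-\mu)/2$, direct calculation gives

$$we^{\beta}+we^{-\beta}=L,\qquad we^{\beta}-we^{-\beta}=1,\tag{12}$$

$$we^\beta-w-\mu=\frac{1-\mu}2\ge\frac13,\qquad L-we^\beta=\frac{(1-\mu)^2}{4\mu}\ge\frac13.\tag{13}$$

*Step 1: The objectives.* Label the agents on a shortest path of length $D$ by $0,\dots,D$. Let $A$ have entries $-w$ on the edges of this path and zero at all other off-diagonal positions. Let its diagonal be $we^\beta$ at agents $0$ and $D$, and $L$ elsewhere. By (12),

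$$(A^{-1})_{jl}=e^{-\beta|j-l|}\qquad(0\le j,l\le D).$$

Choose $x^0$ and $r_0>0$ so that $X$ contains the max-norm ball of radius $r_0$ about $x^0$. Put

$$\theta:=e^{-\beta D},\qquad\gamma:=\frac{\theta}{36qD},\qquad r_n:=\gamma^nr_0.$$

Let $i_n=0$ for even $n$ and $i_n=D$ for odd $n$. Draw $a_0,a_1,\dots$ independently, with $a_n$ uniform on $[-r_n/9,r_n/9]$. With $\mathbf e_i$ the $i$th unit vector, define

$$x^{n+1}:=x^n+a_nA^{-1}\mathbf e_{i_n},\qquad I_n:=(x^n_{i_n}-r_n,\ x^n_{i_n}+r_n).$$

Fix a $C^1$ function $\zeta$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\zeta'|\le3$. Let $f_0(x):=\frac12(x-x^0)^\top A(x-x^0)$ and

$$f_{n+1}(x):=f_n(x)-a_n\int_{-\infty}^{x_{i_n}}\zeta\Big(\frac{\xi-x^n_{i_n}}{r_n}\Big)\,d\xi.$$

For $l>n$, we have $\|x^l-x^n\|_\infty\le r_n/8$ and $r_l\le r_n/36$. Thus $x^l_{i_n}$, and every later interval belonging to the same agent, lies in the middle half of $I_n$. At any point, at most one perturbation therefore affects a given diagonal entry of the Hessian, and it does so by at most $1/3$. By (13), each $f_n$ satisfies Assumption 3.2. Moreover, $\nabla f_n(x^n)=0$ and $x^n\in X$, so $x^n$ is the minimizer of $f_n$.

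*Step 2: What the agents can know.* Use the schedule in which, in each cycle, every agent computes once and all messages are then delivered. Fix an algorithm and its random seed. Let $\Omega_n$ be the following event: in the run on $f_n$, for each $l\le n$, agent $i_l$ makes no evaluation with its own coordinate in $I_l$ during the first $lD$ cycles. This event depends only on $a_0,\dots,a_{n-1}$, and $\Omega_0$ is certain.

Fix $a_0,\dots,a_{n-1}$ for which $\Omega_n$ holds. The partial derivatives of $f_{n+1}$ and $f_n$ differ only for agent $i_n$, and only on $I_n$. The runs on these two functions thus agree through cycle $nD$, and the conditions for $l\le n$ persist for $f_{n+1}$.

A later difference between the runs travels at most one edge per cycle. Hence, in the run on $f_{n+1}$, the evaluation points and estimates of agent $i_{n+1}$ through cycle $(n+1)D$ do not depend on $a_n$. Its entry of the minimizer, however, is

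$$x^{n+1}_{i_{n+1}}=x^n_{i_{n+1}}+\theta a_n.\tag{14}$$

This is uniform on an interval of length $2\theta r_n/9$, and it is also the center of $I_{n+1}$.

At most $2qD$ of those evaluation points can lie in $I_{n+1}$ for any value of $a_n$. For $n=0$, there are at most $qD$ points in all. For $n\ge1$, we have $I_{n+1}\subset I_{n-1}$, and the agent avoided $I_{n-1}$ through cycle $(n-1)D$. The conditional probability that $\Omega_{n+1}$ fails is therefore at most

$$2qD\cdot\frac{2r_{n+1}}{2\theta r_n/9}=\frac12.$$

Consequently $\Pr(\Omega_n)\ge2^{-n}$.

*Step 3: The error.* By (14), given $\Omega_n$, the expected error of agent $i_{n+1}$ on $f_{n+1}$ after cycle $(n+1)D$ is at least $\theta r_n/18$. Averaging also over the seed, we find that some admissible objective has expected error at least

$$(\theta r_0/18)(\gamma/2)^n$$

after $(n+1)D$ cycles. This holds for every $n$, so (3) forces $\rho D\le\ln(2/\gamma)=\beta D+\ln(72qD)$. ∎

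*Corollary 4.8 (The optimal rate):* Under Assumptions 3.1 and 3.2, if $qD\ge P^2$, then

$$\frac1{25\omega}\Big(\beta+\frac{\ln(qD)}D\Big)\le\rho^*\le2\Big(\beta+\frac{\ln(qD)}D\Big).$$

If $q\ge Q^2$, then

$$\frac{\ln(qD)}{8\omega D}\le\rho^*-\beta\le\frac{2\ln(qD)}D.$$

*Proof:* In both cases $qD\ge72$, so the upper bounds follow from Theorem 4.7. In the first case, Theorem 4.4 with $T=D$ gives $\rho^*\ge\max\{\beta/17,\ \ln(qD)/(16\omega D)\}$, and $17+16\omega\le25\omega$. In the second case, $q\ge D$ implies $\ln(q/Q)\ge\frac14\ln(qD)$, and Theorem 4.6 applies. ∎

## V. Example

Consider an $n\times n$ grid with $q=2$, the evaluation budget of [2], and $\kappa=n^a$ for a fixed $a>0$. Here $D=2(n-1)$, $\omega=2$, and $\chi\le5$, and the doubling constant is bounded. As $n\to\infty$, Theorems 4.5 and 4.7 and Corollary 4.8 give the exponents below.

| Regime | Guarantee in [2] | Heavy ball on quadratics | Optimal exponent $\rho^*$ |
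|---|---|---|---|
| $0<a<2$ | $O(n^{-a})$ | $(2+o(1))\,n^{-a/2}$ | $(2+o(1))\,n^{-a/2}$ |
| $a\ge2$ | $O(n^{-a})$ | $(2+o(1))\,n^{-a/2}$ | $\Theta(n^{-1}\ln n)$ |

In the first regime, nonquadratic objectives, box constraints, and unbounded delays together cost nothing in the leading term of Polyak's exponent. In the second, the optimal exponent exceeds Polyak's by an unbounded factor, and its order no longer depends on $a$. In both regimes, the last column is unchanged if the double update is replaced by any fixed number of evaluations.

## VI. Conclusion

For diagonally dominant convex problems over a box, with unrestricted arithmetic and messages, the exponent of any totally asynchronous algorithm is at most the heavy ball exponent plus $\ln(72qD)/D$. We matched this limit up to a constant factor on bounded-degree networks with $qD\ge P^2$. We attained its first term with the exact leading constant on doubling networks under the hypotheses of Theorem 4.5, and on all networks when $q\ge Q$.

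Three questions remain open: the optimal order when $qD<P^2$, whether the doubling hypothesis can be removed for small $q$, and how much of the optimal rate survives when messages have bounded length.
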